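\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\Proj}{Proj}

\begin{document}

\title{\LARGE \bf
A Short Proof and a Correction of a Stability Condition for Multi-Period Electricity Markets
}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Assets whose bids depend on their stored energy can oscillate when a market is cleared repeatedly. Zhao and Zhang gave a condition for exponential stability of such a market, with scalar linear assets, controllable interval constraints, and quadratic utilities and cost. Their theorem is stated for the market, but their proof treats a decoupled approximation of it. We give a one-paragraph proof for that approximation, which also covers lossless storage, where their contraction argument fails. For the market itself, we show by an explicit periodic orbit that the theorem is false as stated. We then prove that it becomes true, with no approximation, once one constant in the condition is changed. All stability results are for initial states that satisfy the state constraints.
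\end{abstract}

\section{Introduction}

A local electricity market coordinates distributed energy resources (DERs) by collecting their bids and announcing a price. Each allocation changes the stored energy of the DERs, and with it their next bids. Repeated clearing is therefore a feedback loop, and an allocation that is efficient in every period need not settle down.

This loop has been studied in several models. The authors of~\cite{RDM} analyzed price volatility when the operator has to predict the demand, and dynamic consumption was added in~\cite{ZRDT}. Oscillations of bidding loads were examined in~\cite{NH}, which includes a stability condition for a linear aggregate model. The work closest to ours is that of Zhao and Zhang~\cite{ZZ}, whose model we adopt. It keeps the state and input limits of every DER. Their main result~\cite[Theorem~2]{ZZ} asserts exponential stability whenever
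\begin{equation}
|a_i+\phi_i r_i|<1\quad\text{for every DER } i. \label{eq:cond}
\end{equation}
Here $a_i\in(0,1]$ is the fraction of energy retained per period, $r_i$ couples the bid to the state, and $\phi_i=q_i^{-1}-\epsilon$ is the price sensitivity $q_i^{-1}$ of the bid, reduced by an explicit constant $\epsilon>0$.

Two systems must be distinguished. The theorem in~\cite{ZZ} names the market, in which the DERs interact through the price. Its proof shows contraction of an approximation in which they do not interact, and that proof needs $a_i<1$. We are not aware of another proof. In this paper we establish the following, under the assumptions of Section~II and for initial states within the state limits.
\begin{itemize}
\item Condition~\eqref{eq:cond} makes the approximation exponentially stable for all $a_i\in(0,1]$ (Theorem~\ref{thm:dec}). The proof reads off the slopes of five straight lines.
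\item Condition~\eqref{eq:cond} does not make the market stable (Proposition~\ref{prop:false}). Thus we do not prove the printed statement: it is false.
\item The market is exponentially stable if~\eqref{eq:cond} holds with $q_i^{-1}$ in place of $\phi_i$ (Corollary~\ref{cor:main}). This is a case of a more general condition (Theorem~\ref{thm:market}), which is also necessary when all $r_i<0$ and there is an interior equilibrium (Proposition~\ref{prop:sharp}).
\end{itemize}

The coordinatewise treatment of the approximation is from~\cite{ZZ}. Our argument for the market uses ideas from the analysis of optimization-based controllers. Optimality conditions were turned into quadratic inequalities by Primbs~\cite{Primbs}. Heath and Wills~\cite{HW} showed that a known feasible point gives a sector bound, and applied the multipliers of Zames and Falb~\cite{ZF} to quadratic programs; see~\cite{SKB} for recent developments. Our handling of the state limits is in the spirit of these multipliers, and our Lyapunov function is of the classical Lur'e--Postnikov type. Passivity, which lets us discard the price coupling, was used for continuous-time markets in~\cite{SDS}. None of these results is invoked in the proofs.

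Section~II sets up the two systems, and Section~III contains the proofs. Section~IV gives examples, and Section~V concludes.

\textbf{Notation}: We write $\mathcal M=\{1,\dots,m\}$, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. The semidefinite order is $\preceq$, and $\Proj_{[l,u]}t=\max\{l,\min\{t,u\}\}$. The matrices $A,Q,R,B,\Gamma,\Theta$ are diagonal, with entries $a_i,q_i,r_i,b_i,\gamma_i,\theta_i$.

\section{Problem Formulation}

We recall the model of~\cite{ZZ} and then specify the stability property to be proved.

\subsection{Market Structure}

DER $i\in\mathcal M$ has a state $x_i\in\mathcal X_i=[\underline x_i,\bar x_i]$, where $\underline x_i<\bar x_i$, and a consumption $d_i\in\mathcal D_i=[\underline d_i,\bar d_i]$. Its next state is $x_i^+=a_ix_i+d_i$, with $a_i\in(0,1]$. Throughout, we assume the controllability condition of~\cite{ZZ},
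\begin{equation}
a_i\underline x_i+\bar d_i>\underline x_i,\qquad a_i\bar x_i+\underline d_i<\bar x_i. \label{eq:ctrl}
\end{equation}
For $a_i=1$ it reads $\underline d_i<0<\bar d_i$. It ensures that the interval of admissible consumptions,
\[
\Omega_i(x_i)=(\mathcal X_i-a_ix_i)\cap\mathcal D_i,
\]
is nonempty for each $x_i\in\mathcal X_i$. Let $\mathcal X$, $\mathcal D$ and $\Omega(x)$ be the products of these intervals over $i$.

The utility of DER $i$ is $-\frac12q_id_i^2+(r_ix_i+c_i)d_i$, with $q_i>0$ and $r_i,c_i\in\mathbb R$. At price $\lambda$ it therefore bids for the amount
\begin{equation}
\pi_i(\lambda;x_i)=\Proj_{\Omega_i(x_i)}\frac{r_ix_i+c_i-\lambda}{q_i}. \label{eq:bid}
\end{equation}
Supplying $s$ units costs $\frac12\beta_1s^2+\beta_2s$, with $\beta_1,\beta_2>0$. The clearing price $\lambda(x)$ equals the marginal cost, so it solves
\begin{equation}
\lambda=\beta_1\sum_{i\in\mathcal M}\pi_i(\lambda;x_i)+\beta_2. \label{eq:clear}
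\end{equation}
With $d_i(x)=\pi_i(\lambda(x);x_i)$, the \emph{market} is the system
\begin{equation}
x^+=T(x):=Ax+d(x). \label{eq:market}
\end{equation}

Put $\tilde Q=Q+\beta_1\mathbf 1\mathbf 1^T$ and $\tilde c=c-\beta_2\mathbf 1$. The \emph{decoupled approximation} is
\begin{equation}
x_i^+=a_ix_i+\Proj_{\Omega_i(x_i)}(\phi_ir_ix_i+h_i),\quad i\in\mathcal M, \label{eq:dec}
\end{equation}
where~\cite{ZZ} takes $h=\tilde Q^{-1}\tilde c$ and
\begin{equation}
\phi_i=q_i^{-1}-\epsilon,\qquad
\epsilon=\frac12\,\frac{\beta_1\sum_jq_j^{-2}}{1+\beta_1\sum_jq_j^{-1}}. \label{eq:phi}
\end{equation}
This is the map in~\cite[Eq.~(23)]{ZZ}, with $\phi_i$ as in~\cite[Lemma~4]{ZZ}. The statement of~\cite[Theorem~2]{ZZ} puts an extra factor $\beta_1$ in the sums. The discrepancy affects neither Theorem~\ref{thm:dec}, which allows any $\phi_i$, nor Proposition~\ref{prop:false}, where $\beta_1=1$.

\subsection{Market Stability}

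Both systems map $\mathcal X$ into itself. We call either one \emph{exponentially stable in $\mathcal X$} if it has an equilibrium $x^*\in\mathcal X$, and there are $M>0$ and $\rho\in(0,1)$ such that
\begin{equation}
\|x(k)-x^*\|\le M\rho^k\|x(0)-x^*\| \label{eq:exp}
\end{equation}
for all $k\ge0$ and $x(0)\in\mathcal X$. The equilibrium is then unique.

The restriction $x(0)\in\mathcal X$ is the standing convention of~\cite[Section~II-A]{ZZ}, although the definition there mentions $\mathbb R^m$. If some $a_i=1$, then~\eqref{eq:exp} cannot hold on all of $\mathbb R^m$, because $x_i$ moves by a bounded amount in each period.

\section{Stability Analysis}

We first record the basic properties of the clearing process. We then treat the decoupled system, whose proof does not need them, and finally the market.

\subsection{Competitive Equilibrium}

\begin{lem}\label{lem:basic}
For each $x\in\mathcal X$, equation~\eqref{eq:clear} has exactly one solution, and $d(x)$ is Lipschitz in $x$. The marginal surplus $g(x)=Rx+\tilde c-\tilde Qd(x)$ satisfies
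\begin{equation}
g_i(x)\,(d_i(x)-z_i)\ge0\quad\text{for all } z_i\in\Omega_i(x_i). \label{eq:vi}
\end{equation}
\end{lem}

\begin{proof}
Each bid is built from affine functions of $(\lambda,x_i)$ by maxima and minima, and is nonincreasing in $\lambda$. Hence the left side of~\eqref{eq:clear} minus the right side is Lipschitz in $(\lambda,x)$, and increases in $\lambda$ with slope at least one. Its zero $\lambda(x)$ thus exists, is unique, and is Lipschitz, and so $d(x)$ is Lipschitz. By~\eqref{eq:clear}, $g_i(x)=r_ix_i+c_i-\lambda(x)-q_id_i(x)$, so~\eqref{eq:vi} is the defining inequality of the projection~\eqref{eq:bid}.
\end{proof}

Summing~\eqref{eq:vi} over $i$ shows that $d(x)$ maximizes the welfare $-\frac12d^T\tilde Qd+d^T(Rx+\tilde c)$ over $\Omega(x)$. Thus~\eqref{eq:market} is the system~\cite[Eq.~(14)]{ZZ} named in the original theorem.

\subsection{Decoupled DERs}

\begin{thm}\label{thm:dec}
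Let $a_i\in(0,1]$, let~\eqref{eq:ctrl} hold, and let $\phi_i,r_i,h_i$ be any real numbers satisfying~\eqref{eq:cond}. Then the decoupled system~\eqref{eq:dec} is exponentially stable in $\mathcal X$, with $M=1$.
\end{thm}

\begin{proof}
It suffices to treat one coordinate. Drop the index and put $b=a+\phi r$. The next state is
\[
f(x)=\max\bigl\{\underline x,\ ax+\underline d,\ \min\{bx+h,\ \bar x,\ ax+\bar d\}\bigr\}.
\]
This continuous, piecewise affine map of $[\underline x,\bar x]$ into itself has a fixed point $x^*$. Its five lines have slopes $0$, $a$ or $b$, all in $(-1,1]$. A line of slope $1$ must be $x+\underline d$ or $x+\bar d$, and it misses the point $(x^*,x^*)$ because then $\underline d<0<\bar d$. So $|f'|\le1$ on every piece, and $|f'|\le\sigma<1$ within some distance $\eta$ of $x^*$, where $0<\eta<\ell:=\bar x-\underline x$. At least a fraction $\eta/\ell$ of the segment from $x^*$ to $x$ lies within that distance. Integrating $f'$ along the segment gives
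\[
|f(x)-x^*|\le\bigl(1-(1-\sigma)\eta/\ell\bigr)\,|x-x^*|. \qedhere
\]
\end{proof}

\begin{rem}
The proof in~\cite{ZZ} uses an identity for nested projections, their nonexpansiveness, a case split on the sign of $r_i$, and the contraction principle. None of these is needed above. When all $a_i<1$, the slopes give the contraction constant $\max_i\max\{a_i,|b_i|\}$ at once, where $b_i=a_i+\phi_ir_i$. When some $a_i=1$, the map need not be a contraction; see Section~IV-A.
\end{rem}

\begin{rem}
For $m=1$, the market is itself of the form~\eqref{eq:dec}, with $\phi=1/(q+\beta_1)$. Hence Theorem~\ref{thm:dec} also proves the single-DER result~\cite[Theorem~1]{ZZ}.
\end{rem}

\subsection{Coupled DERs}

Stability does not carry over from the approximation to the market, even for large populations.

\begin{prop}\label{prop:false}
For every even $m\ge2$, there is a market satisfying~\eqref{eq:ctrl} and~\eqref{eq:cond}, with $\phi_i$ as in~\eqref{eq:phi}, that has an orbit of period two in $\mathcal X$.
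\end{prop}

\begin{proof}
Take $\beta_1=\beta_2=1$ and, for all $i$,
\begin{gather*}
a_i=\tfrac12,\quad q_i=1,\quad r_i=-2,\quad c_i=3m+16,\\
\mathcal X_i=[0,12],\qquad \mathcal D_i=[0,6].
\end{gather*}
Then~\eqref{eq:ctrl} holds, $\phi_i=\frac{m+2}{2(m+1)}$, and
\[
a_i+\phi_ir_i=-\tfrac12-\tfrac1{m+1}\in(-1,0).
\]
Put half of the DERs at state $8$ and half at state $4$. In both states $\Omega_i=[0,6]$. At the price $3m+1$, the bid~\eqref{eq:bid} is $\Proj_{[0,6]}(15-2x_i)$, which is $0$ at state $8$ and $6$ at state $4$. The total is $3m$, so this price solves~\eqref{eq:clear}. The next states are $\frac12\cdot8+0=4$ and $\frac12\cdot4+6=8$. The two groups therefore swap states forever.
\end{proof}

Along this orbit the price is constant, so it supplies none of the damping that the term $-\epsilon$ in $\phi_i$ attributes to it. The next theorem counts only on damping that is present in every direction.

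\begin{thm}\label{thm:market}
Let $a_i\in(0,1]$, $q_i>0$, $r_i\in\mathbb R$, and let~\eqref{eq:ctrl} hold. Suppose there are $\gamma_i>0$ such that
\begin{equation}
\Gamma\preceq\tilde Q\quad\text{and}\quad|a_i+r_i/\gamma_i|<1\ \text{ for all } i. \label{eq:new}
\end{equation}
Then the market~\eqref{eq:market} is exponentially stable in $\mathcal X$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:basic} and Brouwer's theorem, $T$ has a fixed point $x^*$. Put $d^*=d(x^*)=x^*-Ax^*$ and $g^*=g(x^*)$. For $x\in\mathcal X$, write $e=x-x^*$ and $e^+=T(x)-x^*$. Let
\[
b_i=a_i+r_i/\gamma_i,\quad \delta=1-\max_i|b_i|,\quad N=\tilde Q-\Gamma\succeq0.
\]
Fix $\tau\in(0,1)$ so small that, for all $i$,
\begin{itemize}
\item $\tau\|N\|\le2\delta\gamma_i$;
\item $\tau\le1-a_i$ if $a_i<1$;
\item $\tau(\bar x_i-\underline x_i)\le\min\{-\underline d_i,\bar d_i\}$ if $a_i=1$.
\end{itemize}
Put $\theta_i=\min\{a_i,1-\tau\}$.

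\emph{Step 1: compare with a feasible consumption.}
Let $v=(A-\Theta)e$ and $z=d^*-v$. Then $z_i=d_i^*$ if $a_i<1$, and $z_i=-\tau e_i$ if $a_i=1$, so $z\in\mathcal D$. Also $Ax+z=x^*+\Theta e\in\mathcal X$. Hence $z\in\Omega(x)$, and~\eqref{eq:vi} gives $y^Tg(x)\ge0$ for
\[
y:=d(x)-z=e^+-\Theta e.
\]
Since $d(x)-d^*=e^+-Ae=y-v$, we have
\[
g(x)=g^*-\Gamma(e^+-Be)-N(y-v).
\]
Completing the square gives $y^TN(y-v)\ge-\frac14v^TNv$, and $\|v\|\le\tau\|e\|$. By the first requirement on $\tau$,
\begin{equation}
\sum_i\bigl[\gamma_iy_i(e_i^+-b_ie_i)-g_i^*y_i\bigr]\le\frac{\tau\delta}2\sum_i\gamma_ie_i^2. \label{eq:key}
\end{equation}

\emph{Step 2: bound the two terms on the left.}
Let $\mu_i=|\theta_i+b_i|/2<1$. Then
\[
1-2\mu_i+\theta_ib_i=\min_{\pm}\,(1\pm\theta_i)(1\pm b_i)\ge\tau\delta.
\]
Expanding the product and using $2|e_ie_i^+|\le e_i^2+(e_i^+)^2$, we get
\begin{equation}
y_i(e_i^+-b_ie_i)\ge(1-\mu_i)\bigl((e_i^+)^2-e_i^2\bigr)+\tau\delta e_i^2. \label{eq:quad}
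\end{equation}

Call $i$ \emph{pinned} if $g_i^*>0$ and $d_i^*<\bar d_i$, or if $g_i^*<0$ and $d_i^*>\underline d_i$. By continuity, these strict inequalities persist for $x$ near $x^*$. For such $x$,~\eqref{eq:vi} forces $T_i(x)=\bar x_i$ in the first case and $T_i(x)=\underline x_i$ in the second. So for pinned $i$, the state $x_i^*$ is that endpoint, and $e_i^+=0$ whenever $x$ is near $x^*$.

Let $\kappa_i=|g_i^*|$ for pinned $i$, and $\kappa_i=0$ otherwise. For all $x\in\mathcal X$,
\begin{equation}
-g_i^*y_i\ge\kappa_i\bigl(|e_i^+|-(1-\tau)|e_i|\bigr). \label{eq:lin}
\end{equation}
Indeed, for pinned $i$ the left side equals $\kappa_i(|e_i^+|-\theta_i|e_i|)$. If $i$ is not pinned and $g_i^*\ne0$, then $d_i^*$ is the endpoint of $\mathcal D_i$ toward which $g_i^*$ points. This excludes $a_i=1$, for which $d_i^*=0$ is interior. Hence $y_i=d_i(x)-d_i^*$ and $-g_i^*y_i\ge0$. The case $g_i^*=0$ is trivial.

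\emph{Step 3: conclude.}
Define
\[
V(e)=\sum_i\bigl[(1-\mu_i)\gamma_ie_i^2+\kappa_i|e_i|\bigr].
\]
Substituting~\eqref{eq:quad} and~\eqref{eq:lin} into~\eqref{eq:key} gives
\[
V(e^+)\le V(e)-\tau\sum_i\bigl[\tfrac\delta2\gamma_ie_i^2+\kappa_i|e_i|\bigr]\le\rho^2V(e),
\]
where $\rho^2=1-\tau\delta/2$. Moreover, $V(e^+)\le C\|e\|^2$ on $\mathcal X$ for some $C$. For the quadratic part of $V(e^+)$, this holds because $T$ is Lipschitz. The remaining part is bounded on $\mathcal X$ and vanishes for $x$ near $x^*$. With $\alpha=\min_i(1-\mu_i)\gamma_i>0$, we obtain for $k\ge1$
\[
\alpha\|e(k)\|^2\le\rho^{2(k-1)}V(e(1))\le C\rho^{2(k-1)}\|e(0)\|^2,
\]
which yields~\eqref{eq:exp}.
\end{proof}

\begin{cor}\label{cor:main}
Under the assumptions of Section~II, the market is exponentially stable in $\mathcal X$ if
\begin{equation}
|a_i+r_i/q_i|<1\quad\text{for all } i. \label{eq:simple}
\end{equation}
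In particular, this is so if~\eqref{eq:cond} holds with the margin $|a_i+\phi_ir_i|<1-\epsilon|r_i|$, where $\phi_i$ and $\epsilon$ are given by~\eqref{eq:phi}.
\end{cor}

\begin{proof}
Take $\Gamma=Q$ in Theorem~\ref{thm:market}. For the second claim, use $q_i^{-1}=\phi_i+\epsilon$.
\end{proof}

Condition~\eqref{eq:simple} says that each DER, with its limits removed, is stable at a constant price. A DER can check it without any information about the supplier or the other DERs. The more general condition~\eqref{eq:new} is exact in the natural case where a fuller asset bids less.

\begin{prop}\label{prop:sharp}
Suppose that all $r_i<0$, and that the market has an equilibrium with $x^*$ interior to $\mathcal X$ and $d(x^*)$ interior to $\mathcal D$. Then it is exponentially stable in $\mathcal X$ if and only if~\eqref{eq:new} holds for some $\gamma_i>0$.
\end{prop}

\begin{proof}
Sufficiency is Theorem~\ref{thm:market}. Near $x^*$ no constraint is active, so $g(x)=0$ and $e^+=(A+\tilde Q^{-1}R)e$. With $S=(-R)^{1/2}$, this matrix is similar to the symmetric matrix $A-S\tilde Q^{-1}S$. Exponential stability therefore forces $S\tilde Q^{-1}S\prec I+A$, that is, $\tilde Q\succ S(I+A)^{-1}S$. Choosing $\gamma_i$ slightly larger than $|r_i|/(1+a_i)$ gives $\Gamma\preceq\tilde Q$ and $-1<a_i+r_i/\gamma_i<a_i\le1$.
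\end{proof}

\section{Numerical Examples}

Both examples can be checked by hand.

\subsection{Single DER}

In~\eqref{eq:dec}, take $a=1$, $\mathcal X=[-4,4]$, $\mathcal D=[-1,1]$, $\phi r=-1$ and $h=0$. Condition~\eqref{eq:cond} holds, and $f(x)=x-\Proj_{[-1,1]}x$. Since $f(4)-f(2)=2$, this map is not a contraction, so the argument of~\cite{ZZ} does not apply. Nevertheless $|f(x)|\le\frac34|x|$ on $\mathcal X$, in agreement with Theorem~\ref{thm:dec}.

\subsection{Multiple DERs}

In the market of Proposition~\ref{prop:false}, $a_i+r_i/q_i=-\frac32$, so~\eqref{eq:simple} fails, as it must. Raising $q_i$ to any value above $\frac43$ makes that market stable, by Corollary~\ref{cor:main}.

The stable simulation in~\cite[Section~IV-B]{ZZ} has $100$ DERs with $a_i\in[0.9,0.95]$, $q_i=1.5$ and $r_i=-2a_i$. Its limits obey $\underline x_i\le300$, $\bar x_i>0$, $\underline d_i=0$ and $\bar d_i\ge100$, so~\eqref{eq:ctrl} holds. Since $a_i+r_i/q_i=-a_i/3$, Corollary~\ref{cor:main} proves the convergence observed there, for each fixed base price $\beta_2$.

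\section{Conclusions and Future Work}

For initial states in $\mathcal X$, the condition of Zhao and Zhang guarantees exponential stability of their decoupled approximation. This follows from the slopes of a scalar map, for lossy and lossless assets alike. The condition does not guarantee stability of the market, but it does once $\phi_i$ is replaced by $q_i^{-1}$. Their design advice, that sufficiently price-insensitive bids stabilize the market, is thereby justified whenever each lossless asset has $r_i<0$.

We have not determined the exact stability region when the $r_i$ have mixed signs or the equilibrium lies on a constraint. Constraints shared by several DERs are also left for future work.

\begin{thebibliography}{9}

\bibitem{HW}
W.~P. Heath and A.~G. Wills, ``Zames--Falb multipliers for quadratic programming,'' \emph{IEEE Trans. Automatic Control}, vol.~52, no.~10, pp.~1948--1951, 2007.

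\bibitem{NH}
M.~S. Nazir and I.~A. Hiskens, ``A dynamical systems approach to modeling and analysis of transactive energy coordination,'' arXiv:1810.01585, 2018.

\bibitem{Primbs}
J.~A. Primbs, ``The analysis of optimization based controllers,'' \emph{Automatica}, vol.~37, no.~6, pp.~933--938, 2001.

\bibitem{RDM}
M.~Roozbehani, M.~A. Dahleh, and S.~K. Mitter, ``Volatility of power grids under real-time pricing,'' \emph{IEEE Trans. Power Systems}, vol.~27, no.~4, 2012.

\bibitem{SKB}
R.~Shima, T.~Kato, and F.~Bullo, ``An implicit Lur'e framework for IQC analysis of regularized MPC,'' arXiv:2612.16138, 2026.

\bibitem{SDS}
T.~Stegink, C.~De~Persis, and A.~van~der~Schaft, ``A unifying energy-based approach to stability of power grids with market dynamics,'' arXiv:1604.05200, 2016.

\bibitem{ZF}
G.~Zames and P.~L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol.~6, no.~1, pp.~89--108, 1968.

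\bibitem{ZZ}
L.~Zhao and W.~Zhang, ``Stability analysis of multi-period electricity market with heterogeneous dynamic assets,'' arXiv:1703.10267, 2017.

\bibitem{ZRDT}
D.~P. Zhou, M.~Roozbehani, M.~A. Dahleh, and C.~J. Tomlin, ``Stability analysis of wholesale electricity markets under dynamic consumption models and real-time pricing,'' arXiv:1609.06193, 2016.

\end{thebibliography}

\end{document}
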